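# A Sharp Condition for Prediction When Factors are Weak

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giglio, Xiu and Zhang study iterated supervised PCA (SPCA) when an unknown set of $N_0$ out of $N$ predictors has loadings of order $N^{-\nu/2}$. They prove consistent prediction if $N^{2\nu}\log(NT)(1/N_0+1/T)\to0$ and a separation condition makes the selected predictors asymptotically non-random. We prove that the same algorithm is consistent, without separation, as soon as $N^{\nu}\{1/N_0+\log(eN/N_0)/T\}\to0$. This doubles the admissible exponent $\nu$, and it covers sub-Gaussian errors with weak dependence in both dimensions. The condition is exact: when it fails, no forecast of any kind is consistent over the model class. We also remove the requirement that inference use at least as many targets as factors. For stationary mixing data, a hold-out variant recovers every factor and gives valid confidence intervals for a single target, however small its exposure to the factors.

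Keywords: Supervised PCA, weak factors, marginal screening, selection bias, uniform inference

## 1 Introduction

Diffusion index forecasts (Stock and Watson (2002)) replace a large panel of predictors by a few principal components. This works when each factor explains enough of the panel's variance. A factor that moves few series, or moves them only slightly, can be lost in the noise even though it matters for the target.

Giglio, Xiu and Zhang (henceforth GXZ) address this problem with SPCA, which alternates screening, PCA and projection. In their model, $N_0$ of the $N$ predictors load on the factors with magnitude $N^{-\nu/2}$, and $T$ periods are observed. Their main results, Theorems 3.1 and 3.2, give consistent factors and forecasts when
$$N^{2\nu}\log(NT)\left(\frac1{N_0}+\frac1T\right)\to0. \tag{1}$$
They also need a separation condition, their Assumption 5, under which the algorithm eventually selects fixed sets of predictors. Their inference further requires the targets to span all factors, which excludes a single target in any model with several factors.

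This paper determines how weak the factors can be. We show that SPCA, unchanged and without separation, is consistent when
$$N^{\nu}\left(\frac1{N_0}+\frac{\log(eN/N_0)}T\right)\to0, \tag{2}$$
and that no procedure is consistent over the model class when (2) fails. If $N_0=N^a$ and $T=N^b$, then (1) allows $\nu<\min(a,b)/2$ and (2) allows $\nu<\min(a,b)$. At $N_0=N$, (2) becomes the condition of Bai and Ng (2023) for PCA. Not knowing the informative predictors therefore costs one logarithm, in one of the two terms.

The proof does not try to identify the selected sets. GXZ control every screening covariance separately, which costs the second power of $N^\nu$. We control the covariances only in mean square over a set. That is enough to show that the selected predictors, whichever they are, carry a new factor.

Our second contribution concerns inference. Without separation, screening creates a first-order selection bias. We remove it by choosing weights on a short initial block of the sample. We also let the predictors serve as auxiliary targets, so that factors unrelated to the target are found too. The resulting intervals need no rank condition, and under (1) they take polynomial time to compute. This part assumes stationarity and mixing.

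Screening before PCA goes back to Bair et al. (2006). Among recent extensions, Hounyo and Li (2026) add scaling and mixed frequencies to the GXZ theory. They keep the separation condition and (1), with $\nu=0$. Hou, Gao and Tsay (2026) treat matrix-valued predictors through exact support recovery. Forecast intervals under pervasive factors are due to Bai and Ng (2006). Boot and Keijsers (2025) and Jiang, Uematsu and Yamagata (2025) study weaker loadings without screening.

Several of our tools are borrowed. Estimating factors by weighted averages, with weights independent of the estimation sample, is the diversified projection method of Fan and Liao (2022). We construct such weights when the informative predictors are few and unknown. Union bounds over submatrices and exhaustive search are standard in sparse PCA (Berthet and Rigollet (2013)), as is growing a support from seed coordinates (Holtzman, Soffer and Vilenchik (2020); see also Kumar et al. (2026)).

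Section 2 gives the model and the two procedures, Section 3 states the results, and Section 4 concludes. The supplement contains the proofs.

## 2 Methodology

### 2.1 Notation

For a matrix $A$, we write $\|A\|$, $\|A\|_{\rm F}$ and $\|A\|_{\rm MAX}$ for the operator, Frobenius and entrywise maximum norms. Its $k$th singular value is $\sigma_k(A)$, and $A_{[I]}$ collects the rows in $I$. The projection on its column space is $\mathbb P_A$, and $\mathbb M_A=\mathbb I-\mathbb P_A$. The relations $\lesssim$ and $\lesssim_{\rm P}$ mean $O(\cdot)$ and $O_{\rm P}(\cdot)$. The positive constants $C$ and $\kappa$ may change between uses.

Let $m$ be the number of predictors kept by a screening step, which is $\lfloor qN\rfloor$ in GXZ. Put
$$\mu=N^{-\nu/2},\quad \lambda=m\mu^2,\quad \ell=\log\frac{eN}m,\quad \delta=\frac1\mu\Big(\frac1m+\frac\ell T\Big)^{1/2},\quad \rho=\frac1\mu\Big(\frac\ell T\Big)^{1/2}+\frac1\lambda .$$
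If $\delta\le1$, then $\max(\delta^2,T^{-1/2})\le\rho\le2\delta$.

### 2.2 Model Setup

Following GXZ, let
$$x_t=\beta f_t+\beta_ww_t+u_t,\qquad y_{t+h}=\alpha f_t+\alpha_ww_t+z_{t+h}.$$
There are $N$ predictors $x_t$, $K$ latent factors $f_t$, $D$ targets $y_t$, and observed regressors $w_t$. The errors $u_t$ have mean zero and are uncorrelated with $f_t$ and $w_t$. We let $N,T\to\infty$, with $K$, $D$, $h\ge1$ and $\dim w_t$ fixed. The object to be estimated is $y^*=\alpha f_T+\alpha_ww_T$.

The training sample consists of $\chi_t=(f_t,w_t,u_t,z_{t+h})$ for $t\le n:=T-h$. The matrices $X,F,W,U,Y,Z$ have columns $x_t,f_t,w_t,u_t,y_{t+h},z_{t+h}$ for these dates. Factors are normalized to have identity covariance.

**Assumption 1.** $\|\alpha\|\lesssim1$ and $\|f_T\|+\|w_T\|\lesssim_{\rm P}1$. For some $\Sigma_w$ with eigenvalues bounded away from zero and infinity,
$$\|n^{-1}FF'-\mathbb I\|+\|n^{-1}WW'-\Sigma_w\|\lesssim_{\rm P}T^{-1/2},$$
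$$\|WF'\|+\|ZF'\|+\|ZW'\|+\|Z\|\lesssim_{\rm P}T^{1/2}.$$

**Assumption 2.** For some $0\le\nu<1$ and some set $I_0$ of size $N_0\to\infty$, $\|\beta\|_{\rm MAX}\lesssim\mu$ and $\sigma_K(\beta_{[I_0]})^2\gtrsim N_0\mu^2$.

Both are taken from GXZ, whose proofs use the bounds on $\alpha$, $f_T$ and $w_T$ implicitly.

**Assumption 3.**

(i) $\max_{|I|\ge m}|I|^{-1/2}\|U_{[I]}\|\lesssim_{\rm P}(T/m+\ell)^{1/2}$.

(ii) $\max_{|I|\ge m}|I|^{-1/2}\|U_{[I]}A'\|\lesssim_{\rm P}(T\ell)^{1/2}$ for $A=F,W,Z$.

(iii) $|\eta'u_T|\lesssim_{\rm P}1$ for every unit vector $\eta$ that is a function of the training sample.

Part (iii) is GXZ's Assumption 4(iii). Parts (i) and (ii) are uniform versions of their bounds for fixed sets, loosened by the logarithm $\ell$. The uniformity comes from a standard tail condition.

**Proposition 2.1.** *Let Assumption 1 hold, and suppose that for all non-random $\Theta\in\mathbb R^{N\times n}$,*
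$${\rm E}\big[\exp\{{\rm tr}(\Theta'U)\}\mid F,W,Z\big]\le\exp(C\|\Theta\|_{\rm F}^2). \tag{3}$$
*Then Assumption 3(i)–(ii) holds for every sequence $m$.*

Condition (3) holds if ${\rm vec}(U)$ is a linear map, of bounded norm, of independent centered uniformly sub-Gaussian shocks that are independent of $(F,W,Z)$. It thus allows heteroskedasticity together with serial and cross-sectional correlation.

We impose no separation. GXZ require, among other things, that the $m$th and $(m+1)$th largest population screening scores differ by a fixed factor. This is restrictive. Under Assumption 2 with $\alpha\ne0$, the largest $\kappa N_0$ first-step scores are all of the same order (see Step 2 in Section S1.1). Such a drop can therefore occur at only a bounded number of ranks below $\kappa N_0$. For $K=1$ and $\beta_i=\mu(1+i/N_0)1\{i\le N_0\}$, it occurs at none.

### 2.3 Prediction via Supervised Principal Components

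Write $\tilde A=n^{-1/2}A\mathbb M_{W'}$ for $A=X,Y,F,U,Z$. The following is the algorithm of GXZ with the estimated factors scaled to unit length. Ties among scores or singular vectors may be broken in any way.

**Algorithm 1 (SPCA).** Fix $m$ and $c>0$. Start with $k=0$ and empty matrices $\Xi$ and $G$.

1. Put $\mathbb M=\mathbb I-\Xi\Xi'$ and $s_i=\|\tilde X_{[i]}\mathbb M\tilde Y'\|_{\rm MAX}$. Let $\widehat I$ index the $m$ largest scores, and let $\widehat c$ be the smallest of these. If $\widehat c<c$, set $\widehat K=k$ and go to line 3.
2. Let $\sigma,\varsigma,\xi$ be the leading singular value and left and right singular vectors of $\tilde X_{[\widehat I]}\mathbb M$. Pad $\varsigma$ with zeros to length $N$, and set
$$g=\sigma^{-1}(\varsigma-G\Xi'\tilde X'\varsigma). \tag{4}$$
Append $\xi$ to $\Xi$ and $g$ to $G$, increase $k$ by one, and return to line 1.
3. Output $\widehat\gamma=\tilde Y\Xi G'$ and $\widehat y_{T+h}=\widehat\gamma x_T+(Y-\widehat\gamma X)W'(WW')^{-1}w_T$.

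The columns of $\Xi$ are the estimated factors. They are orthonormal, and (4) gives $\Xi=\tilde X'G$ at every stage.

### 2.4 Screening with Auxiliary Targets

For inference, split the training dates into a selection block $\{1,\dots,n_1\}$ and an estimation block $\{n_1+L,\dots,n\}$ of length $n_2$. We take $n_1+L=o(T)$.

Let $\mathcal V$ be the set of vectors in $\mathbb R^N$ with exactly $m$ nonzero entries, each equal to $\pm1/m$. For $d\in\mathbb R^N$, let $v(d)$ maximize $v'd$ over $\mathcal V$. It is found by sorting the $|d_i|$.

**Algorithm 2.** Fix $m$ and $c>0$.

1. Compute $\tilde X$ and $\tilde Y$ on the selection block, with $n_1$ in place of $n$. Start with an empty matrix $V$.
2. Put $\mathbb M=\mathbb M_{\tilde X'V}$. In the *screening version*, the candidates are the vectors $v(d)$, where $d$ runs over the $N+D$ columns of $\tilde X\mathbb M(\tilde X',\tilde Y')$. In the *exhaustive version*, they are all of $\mathcal V$.
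3. Maximize $\|v'\tilde X\mathbb M\|$ over the candidates. If the maximum is at least $c$, append a maximizer to $V$ and return to line 2. Otherwise let $\widehat K$ be the number of columns of $V$.
4. On the estimation block, regress $y_{t+h}$ on $\widehat r_t=(x_t'V,w_t')'$. Output the fitted value $\widehat y_{T+h}$ at $\widehat r_T$ and the implied coefficient $\widehat\gamma$ on $x_T$.

The screening version runs in polynomial time.

## 3 Asymptotic Theory

### 3.1 Consistency in Prediction

**Theorem 3.1.** *Let Assumptions 1–3 hold, and run Algorithm 1 with*
$$\frac m{N_0}\to0,\qquad cN^{\nu/2}\to0,\qquad \frac1c\left\{\Big(\frac\ell T\Big)^{1/2}+\frac{N^{\nu/2}}m\right\}\to0. \tag{5}$$
*Then ${\rm P}(\widehat K\le K)\to1$, and*
$$\|\mathbb M_{F'}\Xi\|\lesssim_{\rm P}\delta,\qquad\|\widehat\gamma\beta-\alpha\|\lesssim_{\rm P}cN^{\nu/2},\qquad\|\widehat y_{T+h}-y^*\|\lesssim_{\rm P}cN^{\nu/2}+(N^\nu/m)^{1/2}.$$
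*All three bounds tend to zero. Parameters satisfying (5) exist if and only if (2) holds.*

With $c$ near its lower limit, the forecast error is $O_{\rm P}(\delta)$ up to a factor that may diverge arbitrarily slowly.

The proof uses Assumption 3(i)–(ii) only on $I_0$ and on the sets where PCA is actually performed. Under the hypotheses of GXZ's Theorem 3.1, those sets are non-random with probability tending to one, so their Assumptions 3 and 4 supply the bounds. Their tuning condition also implies (5). Our argument therefore gives consistency in every case that theirs covers.

In those cases, exact selection gives GXZ a factor error with $N^\nu/T$ in place of our $(N^\nu\ell/T)^{1/2}$. Algorithm 2 will remove this term altogether.

### 3.2 Necessity of the Strength Condition

**Theorem 3.2.** *Consider models with $K=D=1$, no $w_t$, and $y_{t+h}=f_t$.*

*(i) Suppose (2) fails. For every forecast based on the data up to $T$, there is a sequence of models satisfying Assumptions 1–3 and (3) along which it is inconsistent.*

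*(ii) Suppose (2) fails and $N_0\le N^{1-\epsilon}$ for some $\epsilon>0$. Let the forecast be $\widehat\gamma x_T$, where $\widehat\gamma$ is a function of $(X,Y)$ with $\|\widehat\gamma X\|\le\|Y\|$. Then (i) holds with errors $u_{it}$ that are i.i.d. $\mathcal N(0,1)$ and independent of the factor.*

*(iii) Take the errors in (ii), bounded i.i.d. factors, $\beta_i=\mu$ for all $i$, and $m\le N/4$. With probability tending to one, if Algorithm 1 returns $\widehat K\le1$, then*
$$|\widehat\gamma\beta-1|\ge\kappa\min\{1,(N^\nu\ell/T)^{1/2}\},\qquad{\rm E}[(\widehat y_{T+h}-y^*)^2\mid X,Y]\ge\kappa\min(1,\delta^2).$$

Theorem 3.1 and part (i) show that SPCA is consistent over the model class whenever any procedure is.

The construction in (i) uses errors that are uncorrelated with the factor but depend on it, as the assumptions allow. Part (ii) shows that, for $N_0\le N^{1-\epsilon}$, independent errors do not rescue SPCA. It covers any data-driven choice of $m$ and $\widehat K$, because the fitted values are always a projection of $Y$.

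Part (iii) shows that the rate in Theorem 3.1 is essentially exact. Screening favors predictors whose errors happen to correlate with the target. The resulting bias can dominate the standard error, which is why Algorithm 2 splits the sample.

### 3.3 Recovery of All Factors

Write $r_t=(f_t',w_t')'$, let $R$ have columns $r_t$, and put $\Sigma_u={\rm E}u_tu_t'$.

**Assumption 4.**

(i) The process $\chi_t$ is strictly stationary, and its absolute regularity coefficient at lag $L$ tends to zero. Assumptions 1 and 3(i) hold on each block, with $n$ and $T$ in the bounds replaced by the block length.

(ii) $\lambda_{\min}(\Sigma_u)\gtrsim1$, and $\max_i\sum_j|(\Sigma_u)_{ij}|^p\lesssim1$ for some $p\in(0,1)$. On block $j=1,2$,
$$\|n_j^{-1}UU'-\Sigma_u\|_{\rm MAX}+\|n_j^{-1}UR'\|_{\rm MAX}\lesssim_{\rm P}(\log N/n_j)^{1/2}.$$

(iii) For non-random unit vectors $\eta$, ${\rm E}(\eta'u_t)^4\lesssim1$, and $\|\eta'UR'\|+\|\eta'UZ'\|\lesssim_{\rm P}T^{1/2}$ on the estimation block.

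For example, $u_t$ may be an independent Gaussian AR(1) process with scalar coefficient $|\phi|<1$ and a well-conditioned banded covariance. Its mixing coefficient is $O(N^{1/2}|\phi|^L)$. GXZ use related conditions on $u_t$ to estimate their asymptotic variance.

**Theorem 3.3.** *Let Assumptions 1, 2 and 4 hold. Run Algorithm 2 with $m\le N_0$, $\log N=o(n_1)$, and*
$$cN^{\nu/2}\to0,\qquad c^{-1}(1/m+\ell/n_1)^{1/2}\to0. \tag{6}$$
*Suppose that any one of the following holds:*

*(a) the screening version is used and $N^{2\nu}\log N/n_1\to0$;*

*(b) the screening version is used and $\lambda_{\min}(\alpha'\alpha)\gtrsim1$;*

*(c) the exhaustive version is used.*

*Then ${\rm P}(\widehat K=K)\to1$. With all data matrices formed on the estimation block,*
$$\|\mathbb P_{\tilde X'V}-\mathbb P_{\tilde F'}\|\lesssim_{\rm P}(N^\nu/m)^{1/2},\qquad\|\widehat\gamma\beta-\alpha-n_2^{-1}ZF'\|\lesssim_{\rm P}T^{-1}+N^\nu/m,$$
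$$\|\widehat y_{T+h}-y^*\|\lesssim_{\rm P}T^{-1/2}+\|\alpha\|(N^\nu/m)^{1/2}.$$

GXZ's Theorem 3.3 needs separation, the rate (1) and the rank condition in (b) simultaneously. Here either of the last two suffices in polynomial time, and exhaustive search needs none of the three. The bounds contain no term in $N^\nu/T$, and $m=N_0$ is allowed.

### 3.4 Inference on the Prediction Target

From now on $y_t$ is scalar. In case (b) it is one of the $D$ targets used for selection.

**Assumption 5.** The law of $\{(r_t,z_{t+h})\}$ does not depend on $(N,T)$. It is ergodic with finite fourth moments, and ${\rm P}(r_t=0)=0$. The matrix $\Pi=\sum_{|j|<h}{\rm E}(r_tr_{t-j}'z_{t+h}z_{t+h-j})$ is positive definite. For every non-random sequence $\eta$ with $\|\eta\|_{\rm MAX}/\|\eta\|\to0$,
$$\Big(n_2^{-1/2}\sum_{t=n_1+L}^nr_tz_{t+h},\ \ \frac{\eta'u_T}{(\eta'\Sigma_u\eta)^{1/2}},\ \ r_T\Big)$$
converges in law to three independent components, the first two being $\mathcal N(0,\Pi)$ and $\mathcal N(0,1)$.

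This plays the role of GXZ's Assumption 6. On the estimation block, let $\widehat S=n_2^{-1}\sum_t\widehat r_t\widehat r_t'$. Let $\widehat\Pi$ be the sample version of $\Pi$, formed from $\widehat r_t$ and the regression residuals. Let $\widehat\Sigma_u$ be the sample second moment matrix of the residuals of $x_t$ on $\widehat r_t$, with entries below $\omega$ in absolute value set to zero. Define
$$\widehat\Phi=n_2^{-1}\widehat r_T'\widehat S^{-1}\widehat\Pi\widehat S^{-1}\widehat r_T+\widehat\gamma\widehat\Sigma_u\widehat\gamma'.$$

**Theorem 3.4.** *Under the conditions of Theorem 3.3 and Assumption 5, let $\omega\to0$ with $(\log N/T)^{1/2}+\lambda^{-1/2}=o(\omega)$. Then*
$$\widehat\Phi^{-1/2}(\widehat y_{T+h}-y^*)\xrightarrow{d}\mathcal N(0,1).$$

In cases (a) and (c), this holds along every bounded sequence $\alpha$, so the coverage of the usual interval converges uniformly in $\alpha$. It includes $\alpha\asymp T^{-1/2}$, for which GXZ's Example 3 shows that their central limit theorem fails.

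Algorithm 1 itself is also asymptotically normal for a single target, if $m$ is small enough for the cross-sectional noise to dominate the bias.

**Corollary 3.1.** *In Theorem 3.1, let $D=1$, $\|\alpha\|\gtrsim1$ and $cm^{1/2}\to0$. Let $u_T$ be independent of the training sample, with covariance $\Sigma_u$ and $\lambda_{\min}(\Sigma_u)\gtrsim1$. Suppose $\eta'u_T/(\eta'\Sigma_u\eta)^{1/2}\xrightarrow{d}\mathcal N(0,1)$ for all non-random $\eta$ with $\|\eta\|_{\rm MAX}/\|\eta\|\to0$. Then*
$$(\widehat\gamma\Sigma_u\widehat\gamma')^{-1/2}(\widehat y_{T+h}-y^*)\xrightarrow{d}\mathcal N(0,1).$$

### 3.5 Tuning Parameter Selection

Under (2), condition (5) holds if $m/N_0\to0$ slowly enough and $c=\mu\rho^{1/2}$. Corollary 3.1 allows any $m$ with $N^\nu\ll m\ll\min(N_0,T/\log N)$, together with $\mu\rho\ll c\ll m^{-1/2}$.

For Algorithm 2, take $m=N_0$ and let $n_1/T\to0$ slowly. A threshold satisfying (6) then exists under (2). Cases (b) and (c) add only the rate condition $\log N=o(T)$. Case (a) adds $N^{2\nu}\log N/T\to0$, which follows from (1).

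As in GXZ, these choices depend on $\nu$ and $N_0$. We do not analyze cross-validation.

## 4 Conclusion

Condition (2) is necessary and sufficient for consistent prediction in this weak factor model, and SPCA attains it without selecting any particular set of predictors. A hold-out block and auxiliary targets give valid inference for a single series.

One computational question remains. Without the rank condition, and with $N^\nu\log N\ll T\lesssim N^{2\nu}$, we recover all factors only by exhaustive search. This resembles the computational gap in sparse PCA, but we have not proved that it is unavoidable.

## References

Bai, J. and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica 74*, 1133–1150.

Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. *Journal of Econometrics 235*, 1893–1916.

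Bair, E., T. Hastie, D. Paul, and R. Tibshirani (2006). Prediction by supervised principal components. *Journal of the American Statistical Association 101*, 119–137.

Berthet, Q. and P. Rigollet (2013). Optimal detection of sparse principal components in high dimension. *Annals of Statistics 41*, 1780–1815.

Bickel, P. J. and E. Levina (2008). Covariance regularization by thresholding. *Annals of Statistics 36*, 2577–2604.

Boot, T. and B. Keijsers (2025). Diffusion index forecasts under weaker loadings: PCA, ridge regression, and random projections. arXiv:2506.09575.

Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association 117*, 909–924.

Giglio, S., D. Xiu, and D. Zhang. Prediction when factors are weak. Manuscript.

Holtzman, G., A. Soffer, and D. Vilenchik (2020). A greedy anytime algorithm for sparse PCA. *Conference on Learning Theory*. arXiv:1910.06846.

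Hou, W., Z. Gao, and R. S. Tsay (2026). Supervised factor-augmented matrix regression with weak factors. arXiv:2611.08941.

Hounyo, U. and Z. Li (2026). Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

Jiang, P., Y. Uematsu, and T. Yamagata (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

Kumar, S., P. Sarkar, K. Tian, and P. Zhang (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

Stock, J. H. and M. W. Watson (2002). Forecasting using principal components from a large number of predictors. *Journal of the American Statistical Association 97*, 1167–1179.

# Supplement

## S1 Mathematical Proofs

Given $\varepsilon>0$, the finitely many $\lesssim_{\rm P}$ bounds that we invoke hold with fixed constants on an event of probability at least $1-\varepsilon$. We argue on that event, for large $N$ and $T$. The symbol $O(x)$ denotes a matrix of operator norm at most $Cx$.

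### S1.1 Proof of Theorem 3.1

*Proof.* The conditions on $c$ say that $\mu\rho\ll c\ll\mu$. Hence $\rho\to0$ and $\delta\to0$, which gives (2) because $\delta$ decreases in $m$. Conversely, for $m=\lceil N_0/j\rceil$, $\delta^2$ is at most $j$ times the left side of (2). So (2) yields (5) if $j\to\infty$ slowly and $c=\mu\rho^{1/2}$.

In Steps 1–3 we drop the tildes, so that $X=\beta F+U$ and $Y=\alpha F+Z$. Expanding $\mathbb M_{W'}$ and using Assumptions 1–3 gives $\|FF'-\mathbb I\|+\|ZF'\|\lesssim\rho$, $\|Z\|\lesssim1$, and, for $|I|\ge m$,
$$\|\beta_{[I]}\|\lesssim|I|^{1/2}\mu,\qquad\|U_{[I]}\|\lesssim|I|^{1/2}\mu\delta,\qquad\|U_{[I]}F'\|+\|U_{[I]}Z'\|\lesssim|I|^{1/2}\mu\rho. \tag{S1}$$

We prove by induction that, after $k$ factors have been extracted,
$$k\le K\quad\text{and}\quad\|G\|\lesssim\lambda^{-1/2}. \tag{S2}$$
This is trivial for $k=0$. Constants may grow at each stage, but there are at most $K$ stages. Assume (S2) for $k$.

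*Step 1: residual covariances.* Put $H=\beta'G$ and $E=U'G$, so that $\Xi=F'H+E$. The nonzero rows of $G$ lie in the union of $k$ selected sets. By (S1) and (S2),
$$\|H\|\lesssim1,\qquad\|E\|\lesssim\delta,\qquad\|FE\|+\|ZE\|\lesssim\rho.$$
Since $\Xi'\Xi=\mathbb I$ and $\delta^2\le\rho$, we get $H'H=\mathbb I+O(\rho)$. Thus $Q:=\mathbb M_H$ has rank $K-k$, and $\mathbb I-HH'=Q+O(\rho)$.

Also $\|U_{[I]}E\|\lesssim|I|^{1/2}\mu\delta^2$. It follows that
$$F\Xi=H+O(\rho),\qquad Y\Xi=\alpha H+O(\rho),\qquad X_{[I]}\Xi=\beta_{[I]}H+O(|I|^{1/2}\mu\rho). \tag{S3}$$
Likewise $X_{[I]}Y'=\beta_{[I]}\alpha'+O(|I|^{1/2}\mu\rho)$. With $\mathbb M=\mathbb I-\Xi\Xi'$, we obtain
$$F\mathbb MF'=Q+O(\rho),\qquad X_{[I]}\mathbb MY'=\beta_{[I]}Q\alpha'+O(|I|^{1/2}\mu\rho). \tag{S4}$$

*Step 2: a lower bound on the cutoff.* Let $a=\|\alpha Q\|$ and $s_i^*=\|\beta_{[i]}Q\alpha'\|_{\rm MAX}$. Assumption 2 gives $s_i^*\le C\mu a$ for all $i$, and
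$$\sum_{i\in I_0}(s_i^*)^2\ge D^{-1}\sigma_K(\beta_{[I_0]})^2a^2\gtrsim N_0\mu^2a^2.$$
Hence, for some $\kappa>0$, at least $\kappa N_0$ indices in $I_0$ have $s_i^*\ge\kappa\mu a$.

By (S4), $\sum_{i\in I_0}(s_i-s_i^*)^2\lesssim N_0\mu^2\rho^2$. For $C$ large, at most $\kappa N_0/2$ indices in $I_0$ can therefore have $|s_i-s_i^*|>C\mu\rho$. As $m\le\kappa N_0/2$ eventually,
$$\widehat c\ge\kappa\mu a-C\mu\rho. \tag{S5}$$

*Step 3: the next factor.* Suppose the algorithm continues, so $\widehat c\ge c\gg\mu\rho$. By (S4) on $\widehat I$,
$$m^{1/2}\widehat c\le\|X_{[\widehat I]}\mathbb MY'\|_{\rm F}\lesssim\|\beta_{[\widehat I]}Q\|\,a+m^{1/2}\mu\rho.$$
Absorbing the terms in $\mu\rho$ here and in (S5) gives
$$\mu a\lesssim\widehat c\lesssim m^{-1/2}\|\beta_{[\widehat I]}Q\|\,a.$$
Since $\widehat c>0$, we have $a>0$. Therefore $k<K$ and $\|\beta_{[\widehat I]}Q\|\gtrsim\lambda^{1/2}$.

By (S4), $\|\beta_{[\widehat I]}F\mathbb M\|^2\ge\|\beta_{[\widehat I]}Q\|^2-C\lambda\rho$. Hence
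$$\sigma\ge\|\beta_{[\widehat I]}F\mathbb M\|-C\lambda^{1/2}\delta\gtrsim\lambda^{1/2}.$$
Moreover $\|X'\varsigma\|\le\|X_{[\widehat I]}\|\lesssim\lambda^{1/2}$. Now (4) gives $\|g\|\lesssim\lambda^{-1/2}$, which proves (S2) for $k+1$.

*Step 4: conclusion.* The algorithm stops at some $\widehat K\le K$. At that stage $\widehat c<c$, so (S5) gives $\|\alpha Q\|\lesssim c/\mu$. Restoring the tildes and using (S3),
$$\widehat\gamma\beta=\tilde Y\Xi H'=\alpha-\alpha Q+O(\rho),\qquad\|\widehat\gamma\|\lesssim\lambda^{-1/2}.$$
This proves the second bound. The first follows from $\Xi=\tilde F'H+E$ and $\|\tilde F-n^{-1/2}F\|\lesssim T^{-1/2}$.

Finally,
$$\widehat y_{T+h}-y^*=(\widehat\gamma\beta-\alpha)f_T+\widehat\gamma u_T+\{(\alpha-\widehat\gamma\beta)F+Z-\widehat\gamma U\}W'(WW')^{-1}w_T. \tag{S6}$$
The first term is $O_{\rm P}(c/\mu)$. The second is $O_{\rm P}(\lambda^{-1/2})$ by Assumption 3(iii). By Assumptions 1 and 3(ii), the third is of order $T^{-1/2}+\lambda^{-1/2}(m\ell/T)^{1/2}\lesssim\rho$. □

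### S1.2 Proof of Theorem 3.2

*Proof.* In (i) and (ii), let $f_t$ be i.i.d. uniform on $\{\pm a,\pm2a\}$ with $a^2=2/5$. Let $\epsilon_t$ be i.i.d. $\mathcal N(0,\mathbb I_N)$, independent of the factor. Put $\ell_0=\log(eN/N_0)$ and $\tau^2=\mu^2/\ell_0$.

If (2) fails, then along a subsequence either $N_0\mu^2\lesssim1$ or $T\tau^2\lesssim1$. It suffices to work on that subsequence.

Suppose first that $N_0\mu^2\lesssim1$. Take $\beta_i=\mu1\{i\le N_0\}$ and $u_t=\epsilon_t$. The laws of the data given $f_T=a$ and given $f_T=2a$ differ only by a shift of the Gaussian vector $x_T$, of bounded length $a\|\beta\|$. Their total variation distance is bounded away from one. Every forecast thus errs by at least $a/2$ with probability bounded away from zero. This proves (i) and (ii) in this case, so assume $T\tau^2\lesssim1$.

*(i)* We use Le Cam's method with two mixtures. Let $b_1,b_2\in\mathbb R^N$ be independent of each other and of $(f,\epsilon)$. Their entries are i.i.d. $\mathcal N(0,\tau^2)$ variables clipped to $[-\mu,\mu]$. Define two models:

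| Model | $\beta$ | $u_t$ for $t<T$ | $u_T$ |
|---|---|---|---|
| I | $b_1$ | $b_2f_t+\epsilon_t$ | $\epsilon_T$ |
| II | $b_1+b_2$ | $\epsilon_t$ | $(b_1-b_2)f_T+\epsilon_T$ |

We check the assumptions conditionally on $\beta$. Assumption 1 is immediate.

In Model I, the entries of $b_2$ are independent and symmetric, with ${\rm E}\exp(xb_{2i})\le\exp(x^2\tau^2/2)$. The left side of (3) is at most $\exp\{(1+\tau^2\|F\|^2)\|\Theta\|_{\rm F}^2/2\}$, and $\tau^2\|F\|^2\lesssim1$. Assumption 3(iii) is clear.

In Model II, (3) is clear. Given $b_1+b_2$, the entries of $b_1-b_2$ are independent, symmetric and bounded by 2. They are also independent of the training sample, which gives Assumption 3(iii). In both models $u_t$ has mean zero given the factor path.

For Assumption 2, note that $\|\beta\|_{\rm MAX}\le2\mu$. Let $m_0=\min(N_0,\lfloor N/4\rfloor)$, which is of order $N_0$. By Lemma S1.1, with probability tending to one, $m_0$ entries of $b_1$ are at least $\kappa\mu$. With probability tending to one, $b_2$ is nonnegative at a third or more of those positions. Both loading vectors then satisfy Assumption 2 with fixed constants.

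In both models, $x_t=(b_1+b_2)f_t+\epsilon_t$ for $t<T$. At date $T$, Model I has $x_T=b_1f_T+\epsilon_T$ and Model II has $x_T=2b_1f_T+\epsilon_T$. So the data have the same law under Model I given $f_T=2a$ as under Model II given $f_T=a$.

Each conditioning event has probability $1/4$, and the two targets differ by $a$. In one of the models, therefore, the forecast errs by at least $a/2$ with probability at least $1/8$. This is an average over $\beta$. For large $N$, the probability is thus at least $1/9$ for some fixed $\beta$ that satisfies Assumption 2.

*(ii)* Let $u_t=\epsilon_t$, and draw $\beta\sim\mathcal N(0,\tau^2\mathbb I_N)$. Since $\ell_0\gtrsim\log N$, we have $\|\beta\|_{\rm MAX}\le2\tau(\log N)^{1/2}\lesssim\mu$ with probability tending to one. Lemma S1.1 gives the rest of Assumption 2.

Put $b=XF'/\|F\|^2$. Given $(X,Y)$, the vector $\beta$ is Gaussian with mean $\pi b$, where
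$$\pi=\frac{\tau^2\|F\|^2}{1+\tau^2\|F\|^2}\le1-\kappa.$$
As $Y=F$, we have $\widehat\gamma b\le\|\widehat\gamma X\|/\|Y\|\le1$. Hence $\widehat\gamma\beta\le1-\kappa$ with probability at least $1/2$.

The forecast error is $(\widehat\gamma\beta-1)f_T+\widehat\gamma\epsilon_T$, and its last term is conditionally symmetric. Its absolute value is therefore at least $\kappa a$ with probability at least $1/4$. Fix $\beta$ as in (i).

*(iii)* The case $\widehat K=0$ is trivial, so let $\widehat K=1$. With $b$ as above, $\widehat I$ indexes the $m$ largest $|b_i|$. Given $F$, the $b_i$ are i.i.d. $\mathcal N(\mu,\|F\|^{-2})$. By Lemma S1.1, with probability tending to one,
$$\|b_{[\widehat I]}\|\ge m^{1/2}\{\mu+\kappa(\ell/T)^{1/2}\}.$$
Now $\widehat\gamma=\sigma^{-1}(\tilde F\xi)\varsigma'$, and $\sigma\ge\|\tilde X_{[\widehat I]}\tilde F'\|/\|\tilde F\|=\|b_{[\widehat I]}\|\|\tilde F\|$. Thus
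$$|\widehat\gamma\beta|\le\frac{\|\beta_{[\widehat I]}\|}{\|b_{[\widehat I]}\|}\le\frac\mu{\mu+\kappa(\ell/T)^{1/2}},$$
which gives the first claim.

The conditional mean squared error is $(\widehat\gamma\beta-1)^2+\|\widehat\gamma\|^2$. Since $|\widehat\gamma\beta|\le\lambda^{1/2}\|\widehat\gamma\|$, it is also at least $1/(1+\lambda)$. The two bounds give the second claim. □

### S1.3 Proof of Theorem 3.3

*Proof. Step 1: selection.* Work on the selection block and drop the tildes. Put $\delta_1=\mu^{-1}(1/m+\ell/n_1)^{1/2}$, so that (6) reads $\mu\delta_1\ll c\ll\mu$. Uniformly over $v\in\mathcal V$, $\|\beta'v\|\lesssim\mu$ and $\|v'U\|\lesssim\mu\delta_1$. Also $\|FF'-\mathbb I\|+\|FZ'\|\lesssim\delta_1$.

Suppose that $V$ has $k\le K$ columns and that $H=\beta'V/\mu$ satisfies $\sigma_k(H)\ge\kappa$. For $k=0$ there is nothing to assume. Let $Q=\mathbb M_H$. We have $X'V/\mu=F'H+O(\delta_1)$, so $\sigma_k(X'V)\gtrsim\mu$.

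Since $V'X\mathbb M=0$, we get $\mathbb P_HF\mathbb M=O(\delta_1)$. Since $QFX'V/\mu=O(\delta_1)$, we get $QF(\mathbb I-\mathbb M)=O(\delta_1)$. Hence $F\mathbb M=QF+O(\delta_1)$, and uniformly over $\mathcal V$,
$$v'X\mathbb M=v'\beta QF+O(\mu\delta_1),\qquad\|v'X\mathbb M\|=\|Q\beta'v\|+O(\mu\delta_1). \tag{S7}$$
If $k=K$, then $Q=0$ and the algorithm stops.

Let $k<K$. We claim that some candidate has $\|Q\beta'v\|\ge\kappa\mu$. For nonzero $b\in\mathbb R^K$, Assumption 2 and $m\le N_0$ give
$$\max_{v\in\mathcal V}v'\beta b\ge\frac1{N_0}\sum_{i\in I_0}|\beta_{[i]}b|\ge\frac{\|\beta_{[I_0]}b\|^2}{N_0\max_i|\beta_{[i]}b|}\gtrsim\mu\|b\|.$$
It is therefore enough to find a candidate $v(d)$ and a vector $b=Qb\ne0$ with
$$\max_{v\in\mathcal V}|v'(d-\beta b)|=o(\mu\|b\|). \tag{S8}$$
Indeed, (S8) implies $\|Q\beta'v(d)\|\ge v(d)'\beta b/\|b\|\gtrsim\mu$.

In case (c), take any such $b$ and $d=\beta b$.

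In case (b), some row $j$ of $\alpha$ has $\|\alpha_{[j]}Q\|\gtrsim1$. Take $b=Q\alpha_{[j]}'$ and $d=X\mathbb MY_{[j]}'$. By (S7), the left side of (S8) is $O(\mu\delta_1)$.

In case (a), Assumption 2 gives some $j\in I_0$ with $\|\beta_{[j]}Q\|\gtrsim\mu$. Take $b=Q\beta_{[j]}'$ and $d=X\mathbb MX_{[j]}'$. By (S7),
$$v'd=v'\beta b+O(\mu^2\delta_1)+v'X\mathbb MU_{[j]}'.$$
Write $v'X\mathbb M=v'X-\psi'V'X$, where $\|\psi\|\le\|v'X\|/\sigma_k(X'V)\lesssim1$. The columns of $V$ belong to $\mathcal V$, so the last term is bounded by a constant times
$$\max_{v\in\mathcal V}|v'XU_{[j]}'|\lesssim\mu\|FU_{[j]}'\|+\|UU'-\Sigma_u\|_{\rm MAX}+\frac1m\sum_i|(\Sigma_u)_{ij}|.$$
The bounds in Assumption 4(ii) survive the projection on $W$. The right side is thus $O\{(\log N/n_1)^{1/2}+1/m\}=o(\mu^2)$, which proves (S8).

By the claim and (S7), the algorithm continues, and the chosen vector has $\|Q\beta'v\|\ge\kappa\mu/2$. Appending it multiplies $\det(H'H)$ by at least $\kappa^2/4$, while $\|H\|$ stays bounded. This closes the induction. These lower bounds do not depend on $\varepsilon$, so
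$${\rm P}\{\widehat K=K,\ \sigma_K(V'\beta)\ge\kappa\mu\}\to1. \tag{S9}$$

*Step 2: estimation.* The matrix $V$ is a function of $\{\chi_t\}_{t\le n_1}$. By the definition of absolute regularity, the joint law of $V$ and $\{\chi_t\}_{t\ge n_1+L}$ is within $o(1)$, in total variation, of the product of its marginals. It therefore suffices to prove the remaining claims, and Theorem 3.4, for every non-random sequence $V$ in the event (S9).

Data matrices now refer to the estimation block and are not rescaled. Put $\Gamma=(V'\beta)^{-1}V'$ and $E=\Gamma U$. Then $\Gamma\beta=\mathbb I$ and $\|\Gamma\|\lesssim\lambda^{-1/2}$. By Assumption 4(iii),
$$n_2^{-1}\sum_t\|\Gamma u_t\|^4\lesssim_{\rm P}\lambda^{-2},\qquad\|E\|+\|ER'\|+\|EZ'\|\lesssim_{\rm P}(T/\lambda)^{1/2}. \tag{S10}$$
The row space of $V'\tilde X$ is that of $\tilde F+\Gamma\tilde U$. Since $\sigma_K(\tilde F)\xrightarrow{\rm P}1$ and $\|\Gamma\tilde U\|\lesssim_{\rm P}\lambda^{-1/2}$, the bound on the projections follows.

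The regressor $\widehat r_t$ is an invertible linear transformation of $\bar r_t=((f_t+\Gamma u_t)',w_t')'$. We may therefore regress on $\bar r_t$. With $\theta=(\alpha,\alpha_w)$,
$$y_{t+h}=\theta\bar r_t+z_{t+h}-\alpha\Gamma u_t.$$
Let $\Sigma_r={\rm diag}(\mathbb I,\Sigma_w)$. By (S10), $n_2^{-1}\bar R\bar R'=\Sigma_r+O_{\rm P}(T^{-1/2}+\lambda^{-1})$, and
$$\widehat\theta-\theta=(Z-\alpha E)\bar R'(\bar R\bar R')^{-1}=n_2^{-1}ZR'\Sigma_r^{-1}+O_{\rm P}\big(T^{-1}+(T\lambda)^{-1/2}+\|\alpha\|/\lambda\big). \tag{S11}$$
Let $\widehat\alpha$ be the first $K$ columns of $\widehat\theta$. Then $\widehat\gamma=\widehat\alpha\Gamma$ and $\widehat\gamma\beta=\widehat\alpha$, which gives the second bound.

Finally, $\widehat y_{T+h}-y^*=(\widehat\theta-\theta)\bar r_T+\alpha\Gamma u_T$. Hence
$$\widehat y_{T+h}-y^*=n_2^{-1}ZR'\Sigma_r^{-1}r_T+\alpha\Gamma u_T+o_{\rm P}(T^{-1/2}+\|\alpha\|\lambda^{-1/2}), \tag{S12}$$
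which gives the third. □

### S1.4 Proof of Theorem 3.4

*Proof.* Apply (S11) and (S12) to the scalar target. Put
$$\Phi_1=r_T'\Sigma_r^{-1}\Pi\Sigma_r^{-1}r_T,\quad\Phi_2=\alpha\Gamma\Sigma_u\Gamma'\alpha',\quad\Phi=\Phi_1/n_2+\Phi_2,\quad\Delta=T^{-1}+\|\alpha\|^2/\lambda.$$
The vector $\eta=(\alpha\Gamma)'$ has at most $Km$ nonzero entries, and $\eta'\beta=\alpha$. Hence $\|\eta\|\asymp\|\alpha\|\lambda^{-1/2}$. Also $\|\eta\|_{\rm MAX}\lesssim\|\alpha\|/(m\mu)\lesssim m^{-1/2}\|\eta\|$.

The eigenvalues of $\Sigma_u$ are bounded away from zero and infinity, so $\Phi_2\asymp\|\alpha\|^2/\lambda$. Since ${\rm P}(r_T=0)=0$, we get $\Delta/\Phi\lesssim_{\rm P}1$. The remainder in (S12) is therefore $o_{\rm P}(\Phi^{1/2})$.

Take any subsequence along which $n_2\Phi_2$ converges in $[0,\infty]$. By Assumption 5 and the continuous mapping theorem, the leading terms of (S12), divided by $\Phi^{1/2}$, converge in law. Given the limit of $r_T$, the limit is a combination of independent normal variables with total variance one. Hence $\Phi^{-1/2}(\widehat y_{T+h}-y^*)\xrightarrow{d}\mathcal N(0,1)$. It remains to show that $\widehat\Phi-\Phi=o_{\rm P}(\Delta)$.

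The first term of $\widehat\Phi$ is unchanged if $\widehat r_t$ is replaced by $\bar r_t$. The regression residual differs from $z_{t+h}$ by $-(\widehat\theta-\theta)\bar r_t-\alpha\Gamma u_t$. By (S10) and (S11), this difference and $\bar r_t-r_t$ have vanishing sample fourth moments. Hölder's inequality and the ergodic theorem give $\widehat\Pi\xrightarrow{\rm P}\Pi$ in these coordinates. The first term is thus $\Phi_1/n_2+o_{\rm P}(1/T)$.

The residuals of the predictors are $\widehat U=(U-\beta E)\mathbb M_{\bar R'}$. By Assumption 4(ii), (S10) and the Cauchy–Schwarz inequality,
$$\max_in_2^{-1/2}\|\widehat U_{[i]}-U_{[i]}\|\lesssim_{\rm P}\lambda^{-1/2}+\max_in_2^{-1}\|U_{[i]}\bar R'\|\lesssim_{\rm P}\lambda^{-1/2}+(\log N/T)^{1/2}.$$
Hence $\|n_2^{-1}\widehat U\widehat U'-\Sigma_u\|_{\rm MAX}\le\omega/2$ with probability tending to one. On that event, as in Bickel and Levina (2008),
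$$|(\widehat\Sigma_u-\Sigma_u)_{ij}|\le2\min\{|(\Sigma_u)_{ij}|,\omega\}\le2|(\Sigma_u)_{ij}|^p\omega^{1-p}.$$
Summing over each row gives $\|\widehat\Sigma_u-\Sigma_u\|\lesssim\omega^{1-p}\to0$. Since $\|\widehat\alpha-\alpha\|\lesssim_{\rm P}T^{-1/2}+\|\alpha\|/\lambda$, we have $\|\widehat\gamma-\eta'\|=o_{\rm P}(\Delta^{1/2})$. Therefore $\widehat\gamma\widehat\Sigma_u\widehat\gamma'=\Phi_2+o_{\rm P}(\Delta)$. □

### S1.5 Proof of Corollary 3.1

*Proof.* Since $cm^{1/2}\to0$, (S6) gives $\widehat y_{T+h}-y^*=\widehat\gamma u_T+o_{\rm P}(\lambda^{-1/2})$. The vector $\widehat\gamma$ has at most $Km$ nonzero entries and $\|\widehat\gamma\beta\|\gtrsim1$. Hence $\|\widehat\gamma\|\gtrsim\lambda^{-1/2}$.

At each stage $\varsigma_{[\widehat I]}=\sigma^{-1}\tilde X_{[\widehat I]}\xi$. Applying (S3) after $\xi$ is appended gives $\|\varsigma\|_{\rm MAX}\lesssim m^{-1/2}+\rho$. By (4) and induction, $\|G\|_{\rm MAX}\lesssim\lambda^{-1/2}(m^{-1/2}+\rho)$. Thus $\|\widehat\gamma\|_{\rm MAX}/\|\widehat\gamma\|\xrightarrow{\rm P}0$. Condition on the training sample and apply the assumed limit with $\eta=\widehat\gamma'$. □

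### S1.6 Proof of Proposition 2.1

*Proof.* Condition on $(F,W,Z)$. For unit vectors $\eta$ and $\zeta$, (3) gives ${\rm P}(\eta'U\zeta>x)\le e^{-\kappa x^2}$. The unit sphere of $\mathbb R^j$ has a $1/4$-net with at most $9^j$ points. The norm of a matrix is at most twice the maximum of its bilinear form over two such nets.

There are at most $e^{m\ell}$ sets of size $m$. For any matrix $B$ with $j$ columns that is a function of $(F,W,Z)$, it follows that
$${\rm P}\Big(\max_{|I|=m}\|U_{[I]}B\|>2x\|B\|\Big)\le e^{m\ell}\,9^{m+j}e^{-\kappa x^2}.$$
The maximum is therefore $O_{\rm P}\{(m\ell+j)^{1/2}\|B\|\}$. Taking $B=\mathbb I_n$ gives (i) for $|I|=m$. Taking $B=A'$, for which $j$ is fixed and $\|B\|\lesssim_{\rm P}T^{1/2}$, gives (ii) for $|I|=m$.

A larger set $I$ is covered by at most $2|I|/m$ sets of size $m$. The squared norm on $I$ is at most the sum of the squared norms on these sets. □

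### S1.7 A Technical Lemma and Its Proof

**Lemma S1.1.** *There is $\kappa>0$ such that, for any sequence $1\le m\le N/4$, the $m$th largest of $N$ independent standard normal variables exceeds $\kappa\{\log(eN/m)\}^{1/2}$ with probability tending to one.*

*Proof.* Put $x=m/N$, and let $t_x$ be the normal quantile with upper tail probability $2x^{1/2}/3\le1/3$. The number of variables above $t_x$ is binomial with mean $2(Nm)^{1/2}/3$. This mean diverges and is at least $4m/3$. By Chebyshev's inequality, the count is at least $m$ with probability tending to one.

The ratio $t_x^2/\log(e/x)$ is continuous and positive on $(0,1/4]$, and it tends to one as $x\to0$. It is therefore bounded away from zero. □
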